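# FisherPTR: The Exact Cost of Column Privacy in Bipartite Networks with Mixed Nodes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Column privacy lets a curator publish communities for the left nodes of a bipartite network while hiding all edges of any one right node. We ask what this costs when some left nodes lie between the communities. For sparse networks with a general distribution of latent profiles, we find the limit of the smallest misclustering rate under approximate concentrated differential privacy. It is the risk of the best randomized classifier of a single profile whose Fisher information, averaged over the population, stays within an explicit budget. A propose-test-release procedure, FisherPTR, attains this limit. For two communities joined by a vanishing fraction $\eta$ of mixed nodes, we evaluate the limit in closed form. With equal community sizes and privacy budget $\rho\le\rho_c$, it is $\frac12\{1-\sin(\frac\pi2\sqrt{\rho/\rho_c})\}$. The threshold $\rho_c$ is proportional to $\eta$ and to an electrical capacity between the communities. Thus a group of nodes too small to affect the non-private error determines the budget needed to cluster all the others.

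## 1 Introduction

Let $B\in\{0,1\}^{n\times m}$ be a bipartite network whose rows carry unknown labels $\ell\in[K]^n$. In a voting record, the rows are legislators and the columns are roll calls. Wang and Shen (2026) study how to release estimated row labels while protecting each whole column. Their procedure, Bi-NetPTR, tests an eigengap and then adds Gaussian noise to the spectral embedding.

Their theory concerns the bipartite degree-corrected block model (Bi-DCSBM), in which every row belongs entirely to one community. Their Senate example, however, contains moderates, and they observe that the private procedure mostly misplaces these legislators. We ask the converse question: *what do the moderates cost everyone else?*

Without privacy, a vanishing fraction of moderates costs nothing, since one may misclassify all of them. With privacy, the probability of releasing a given label must still pass from near zero to near one between the two communities. A row lying in this transition has an output that reacts to its individual edges. One column meets many such rows, and their leakage accumulates. Setting these rows aside does not help, because that decision has a transition of its own.

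We compute this leakage exactly. To first order, each row spends the Fisher information that its released label carries about its latent position. The difficulty is to spend only the population average of this quantity. Privacy must also hold for a column whose edges all go to rows in the transition, and the identity of those rows is itself private. We handle this with a stability certificate that examines each column separately.

### 1.1 Our Contributions

Write $p$ for the edge density and $\rho$ for the concentrated privacy budget.

First, we construct FisherPTR. It privately implements any smooth randomized classifier of the latent profiles, at a cost given by the average Fisher information of that classifier (Theorems 1 and 2).

Second, we prove that no private procedure does better, including the constant (Theorem 3). This reduces the optimal error to a convex problem about one row (Corollary 1). The result allows any fixed numbers of left and right communities, mixed memberships on the left, and degree heterogeneity on both sides.

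Third, we solve this problem for two communities with a fraction $\eta\to0$ of mixed nodes (Theorem 4). Take the symmetric model with edge probabilities $p_{\rm in},p_{\rm out}$, and spread the mixed nodes uniformly between the communities. The sharp threshold for consistency is then
$$
\rho_c=\frac{\pi^2\,\eta\, n}{2m^2(p_{\rm in}-p_{\rm out})\log(p_{\rm in}/p_{\rm out})}.
$$
For comparison, the privacy term in the Bi-NetPTR bound vanishes when $\varepsilon^2/\log(1/\delta)\gg n/(m^2p^4)$. With the usual correspondence $\rho\asymp\varepsilon^2/\log(1/\delta)$, this exceeds $\rho_c$ by a factor of order $1/(\eta p^3)$.

Our constants are exact for concentrated privacy with respect to deleting a column. Wang and Shen allow a column to be replaced, and for that relation our bounds differ by a factor of four in $\rho$. For $(\varepsilon,\delta)$-privacy with bounded $\varepsilon$, they locate the threshold within a factor $O(\sqrt{\log(1/\delta)})$. The optimal classifier is tuned to the profile distribution, but privacy holds whether or not that distribution is correctly specified.

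### 1.2 Related Literature

The closest work is Wang and Shen (2026), which gives an upper bound under column privacy and no lower bound for that setting. Node-private recovery in ordinary block models is studied by Klopp and Zadik (2026) and Marchis et al. (2026a,b). There the clustered nodes are themselves protected, and all memberships are pure. Banerjee et al. (2012) cluster items in a bipartite block model under local privacy for users. We know of no earlier result that quantifies the effect of mixed nodes on the private recovery of the other nodes.

Our lower bound belongs to the fingerprinting and score-attack method (Bun et al., 2014; Cai et al., 2023). Privacy is known to restrict Fisher information (Barnes et al., 2020; Cai et al., 2024), and Fisher information governs the cost of additive noise at small sensitivity (Dong et al., 2021; Alghamdi et al., 2023). What is new here is a constraint averaged over an arbitrary profile law, with the exact constant and a mechanism that meets it.

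*Stability certificates.* We use propose-test-release (Dwork and Lei, 2009) with a Lipschitz certificate, as Wang and Shen do. The nested outlier sets and averaged weights are adapted from Brown et al. (2023). Charging only for queries near a decision boundary is the idea behind sparse-vector and target-charging methods (Kaplan et al., 2021; Cohen and Lyu, 2023).

### 1.3 Organization and Notations

Section 2 sets up the problem, Section 3 presents FisherPTR, and Section 4 states its optimality. Section 5 treats rare mixed nodes. All proofs are in the supplementary material that follows.

We write $e_r$ for a coordinate vector, $\partial_r$ for a partial derivative, and $D_\alpha$ for Rényi divergence, with $D_1$ the Kullback–Leibler divergence. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. Square roots of vectors are entrywise. Constants $c,C$ do not depend on $n$, and "with high probability" means with probability tending to one.

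## 2 Latent Profiles and Column Privacy

### 2.1 Network Model

Fix integers $K,J$ and a constant $C_0>1$, and let $\mathcal U=[C_0^{-1},C_0]^J$. The columns form blocks $V_1,\dots,V_J$. Column $j$ lies in block $w(j)$ and has degree parameter $\phi_j\in[C_0^{-1},C_0]$. Each row has a profile $u_i$ and a label $\ell(i)$, and these pairs are i.i.d. from a law $\nu$ on $\mathcal U\times[K]$. Given the pairs, the entries are independent, with
$$
B_{ij}\sim{\rm Bernoulli}(\Omega_{ij}),\qquad \Omega_{ij}=p\,\phi_j\,u_{i,w(j)},\qquad \sum_{j\in V_r}\sqrt{\phi_j}=\frac mJ. \tag{1}
$$
The last equation is a normalization, since a constant for each block can be moved from $\phi$ to $u$. Put $d=mp/J$.

The Bi-DCSBM with positive connectivities is the case $u_i=\theta_ib_{\ell(i)}$, for fixed vectors $b_1,\dots,b_K$. A mixed node uses a convex combination of these vectors. The loss is
$$
{\rm Err}(\hat\ell)=\min_\sigma\frac1n\big|\{i:\hat\ell(i)\ne\sigma(\ell(i))\}\big|,
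$$
where $\sigma$ ranges over permutations of $[K]$.

### 2.2 Concentrated Column Privacy

Two networks are neighbors if one is obtained from the other by setting a column to zero. We use approximate concentrated privacy (Bun and Steinke, 2016), with the Rényi orders truncated as in Bun et al. (2018).

**Definition 1.** Let $\alpha_*=1+\sqrt{\log(1/\delta)/\rho}$. A mechanism is *$(\rho,\delta)$-private* if its output laws on any ordered pair of neighbors can be written as mixtures $(1-\delta)P_0+\delta P_1$ and $(1-\delta)P_0'+\delta P_1'$ such that
$$
D_\alpha(P_0\|P_0')\le\alpha\rho\qquad\text{for }1\le\alpha\le\alpha_*.
$$

Such a mechanism is $(\rho+2\sqrt{\rho\log(1/\delta)},\,2\delta)$-DP. Conversely, every $(\varepsilon,\delta)$-DP mechanism is $(\varepsilon^2/2,\delta)$-private. If the divergence bound holds for the output laws themselves at all orders, the mechanism is called $\rho$-zCDP.

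We use three standard facts (Bun and Steinke, 2016; Mironov, 2017). Rényi bounds of a given order add under adaptive composition. An $\varepsilon$-DP mechanism is $\varepsilon^2/2$-zCDP. Adding Gaussian noise of variance $s^2/(2\rho)$ to a statistic of Euclidean sensitivity $s$ is $\rho$-zCDP.

Let $N=\log(nm)$. All limits are taken in the regime
$$
p\to0,\qquad \frac{\min(np,d)}N\to\infty,\qquad \frac{\rho d^2}{N^2}\to\infty,\qquad n\delta=o(\min(\rho,1)),\qquad \log(1/\delta)=O(N). \tag{2}
$$
For example, $\delta=(nm)^{-2}$ is allowed. The law $\nu$ may depend on $n$. The rescaled budget is
$$
\beta=\frac{2\rho d^2}{np}.
$$
Let ${\rm Err}^*$ be the infimum of $\mathbb E\,{\rm Err}$ over all $(\rho,\delta)$-private mechanisms. These mechanisms may know $\nu,p,w$ and $\phi$. Proposition 2 gives conditions under which $w$ and $\phi$ need not be known.

### 2.3 Channels and Their Energy

A *channel* is a $C^1$ map $Q$ from $\mathbb R^J$ to strictly positive probability vectors on $[K]$ that is constant outside a compact set. Its Fisher information in coordinate $r$ is
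$$
I_r(u)=\sum_k\frac{(\partial_rQ_k(u))^2}{Q_k(u)}=4\big\|\partial_r\sqrt{Q(u)}\big\|^2 .
$$
Define its risk, its energy, and the best risk at a given energy by
$$
\mathcal R(Q)=\int(1-Q_\ell(u))\,d\nu,\qquad \mathcal E(Q)=\max_r\int u_rI_r(u)\,d\nu,\qquad R(\nu,\beta)=\inf_{\mathcal E(Q)\le\beta}\mathcal R(Q).
$$
Replacing $Q$ by $(1-\tau)Q+\tau/K$ multiplies the energy by at most $1-\tau$ and adds at most $\tau$ to the risk. Hence
$$
0\le R(\nu,\beta)-R(\nu,\beta')\le1-\beta/\beta'\qquad\text{for }0<\beta\le\beta'. \tag{3}
$$

## 3 Column-Private Community Detection

### 3.1 One-column Perturbation and Stability Certificate

Let $A=\sqrt{C_0}$. A *column rule* assigns a block $r_j\in[J]$ and a coefficient $a_j\in[0,A]$ to column $j$, using only its index and its own entries. It gives the embedding
$$
X_i=\frac1d\sum_ja_jB_{ij}e_{r_j}.
$$
When the right side is known, we take $r_j=w(j)$ and $a_j=\phi_j^{-1/2}$. Then $\mathbb E[X_i\mid u_i]=u_i$.

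Fix a channel $Q$, a radius $h>0$ and a slack $\zeta\in(0,1/8)$. Set
$$
L=\Big\lfloor\frac{hd}{3A}\Big\rfloor,\qquad T=\lfloor\zeta L\rfloor,\qquad \rho_0=(1-7\zeta)\rho,\qquad G_r(x,s)=\max_{\|y-x\|_\infty\le s}I_r(y).
$$
A column is an outlier at level $t$ if moving the embedding by $tA/d$ could make its Fisher cost exceed $\rho_0$:
$$
O_t(B)=\Big\{j:\ \frac{a_j^2}{2d^2}\sum_iB_{ij}\,G_{r_j}(X_i,tA/d)>\rho_0\Big\}. \tag{4}
$$
These sets increase with $t$. We remove outliers gradually, using
$$
\omega_j=\frac1L\sum_{t=L+1}^{2L}1\{j\notin O_t(B)\},\qquad \widetilde X_i=\frac1d\sum_j\omega_ja_jB_{ij}e_{r_j}.
$$

**Definition 2.** The stability certificate $\gamma(B)$ is the largest $t\in\{1,\dots,T\}$ with $|O_{2L+t}(B)|\le T-t$. It is zero if there is no such $t$.

**Proposition 1.** *Let $B$ and $B'$ differ in one column. Put $\kappa=1$ if one version of that column is zero, and $\kappa=2$ otherwise. Then $|\gamma(B)-\gamma(B')|\le1$. If both certificates are positive, then*
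$$
\max_i\|\widetilde X_i-\widetilde X_i'\|_\infty\le\frac{2A}d,\qquad \sum_i\Big\|\sqrt{Q(\widetilde X_i)}-\sqrt{Q(\widetilde X_i')}\Big\|^2\le\frac{(\kappa+2\zeta)^2\rho_0}2 .
$$

### 3.2 FisherPTR

**Algorithm 1 (FisherPTR).** The inputs are $B$, a column rule, $Q$, $d$, $h$, $\zeta$ and $\rho$.

1. Compute $\widetilde X$ and $\gamma(B)$.
2. Draw $Z\sim\mathcal N(0,1/(2\zeta\rho))$. If $\gamma(B)+Z\le T/2$, return $\tilde\ell=(1,\dots,1)$.
3. Otherwise draw $\tilde\ell(i)\sim Q(\widetilde X_i)$ independently for all $i$, and return $\tilde\ell$.

The algorithm takes $O(nmd)$ operations, counting an evaluation of the fixed functions $Q$ and $G_r$ as one operation. Let $\Lambda$ be a common Lipschitz constant of the functions $\log Q_k$ for the norm $\|\cdot\|_\infty$.

**Theorem 1.** *Suppose that $T\ge2+2\sqrt{\log(1/\delta)/(\zeta\rho)}$ and $4\alpha_*\Lambda A\le\zeta d$. Let the column rule be fixed, or be released by a mechanism that is $\zeta\rho$-zCDP under column replacement. Then the whole procedure is $(\rho,\delta)$-private. It is also $(4\rho,\delta)$-private under column replacement.*

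The two conditions do not involve the data. Under (2), they hold for all large $n$.

## 4 Optimality of FisherPTR

### 4.1 Upper Bound

**Theorem 2.** *Assume (1) and (2). Fix $Q,h,\zeta$, and suppose that for all large $n$,*
$$
\max_r\int u_r\,G_r(u,2h)\,d\nu\le(1-8\zeta)\beta. \tag{5}
$$
*Then FisherPTR with $r_j=w(j)$ and $a_j=\phi_j^{-1/2}$ satisfies $\mathbb E\,{\rm Err}(\tilde\ell)\le\mathcal R(Q)+o(1)$.*

A region where $Q$ is constant costs nothing in (5), however many rows it contains. In contrast, isotropic Gaussian noise on the embedding has the same Fisher information everywhere, so it pays for every row.

The column rule can itself be learned privately.

**Proposition 2.** *In the setting of Theorem 2, suppose that $\int uu^\top d\nu$ converges to a nonsingular matrix $\Sigma$. Suppose also that, for each permutation matrix $H$ commuting with $\Sigma$, some relabeling $\sigma$ gives $(Hu,\sigma(\ell))$ the law $\nu$. Then the conclusion of Theorem 2 holds for a column rule released without knowledge of $w$ or $\phi$, by a mechanism that is $\zeta\rho$-zCDP under column replacement. If $\rho pd^2\to\infty$, this rule can be computed in polynomial time.*

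The condition on $H$ is needed because the right blocks have no names. It holds automatically when $\Sigma$ has no permutation symmetry.

### 4.2 Lower Bound

A general private procedure need not treat the rows separately. Nevertheless, its average behavior on one row defines a channel, and that channel obeys the energy constraint.

**Theorem 3.** *Under (1) and (2), for any sequence of laws $\nu$,*
$$
{\rm Err}^*\ge R(\nu,\beta)-o(1).
$$

No density or smoothness is required of $\nu$. The two bounds together identify the optimal error.

**Corollary 1.** *If $\nu$ is fixed and $\beta\to\beta_0\in(0,\infty)$, then ${\rm Err}^*\to R(\nu,\beta_0)$. FisherPTR comes arbitrarily close to this limit.*

## 5 Networks with Rare Mixed Nodes

### 5.1 Capacity and the Sharp Threshold

Let $K=2$ and
$$
\nu=(1-\eta)\nu_0+\eta\nu_1,\qquad 0<\eta\to0,
$$
where $\nu_0$ and $\nu_1$ are fixed. The law $\nu_0$ is a Bi-DCSBM: with probability $q_k>0$, the label is $k$ and the profile is $\theta b_k$. The degree parameter $\theta$ is independent of the label. It is either constant, or supported on a compact interval with a density bounded away from zero there. We assume that the two resulting sets of profiles, $\mathcal S_1$ and $\mathcal S_2$, are disjoint. The law $\nu_1$ of the mixed nodes is arbitrary.

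Define the capacity between the communities by
$$
{\rm Cap}=\inf_f\mathcal D(f),\qquad \mathcal D(f)=\max_r\int u_r(\partial_rf)^2\,d\nu_1 .
$$
The infimum is over *admissible* functions, meaning $C^1$ functions equal to $0$ near $\mathcal S_1$ and to $1$ near $\mathcal S_2$. The capacity is finite.

**Theorem 4.** *Assume (1), (2) and ${\rm Cap}>0$. Define*
$$
\rho_c=\frac{\pi^2\,\eta\,np\,{\rm Cap}}{2d^2}.
$$
*If $\rho/\rho_c\to t\in[0,\infty]$, then*
$$
{\rm Err}^*\to\frac12\Big(1-\sqrt{1-4q_1q_2\cos^2\Delta}\Big),\qquad \Delta=\frac\pi2\min(1,\sqrt t). \tag{6}
$$
*In particular, consistent recovery is possible if and only if $t\ge1$. For $q_1=q_2$, the limit is $(1-\sin\Delta)/2$.*

The mixed nodes contribute only $O(\eta)$ to the loss. The error in (6) therefore falls on pure nodes, all of which can be classified correctly with high probability when privacy is not required. At $\rho\asymp\rho_c$, the third condition in (2) reads $\eta np\gg N^2$. So the theorem applies once each column meets polylogarithmically many mixed nodes.

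The right side of (6) has the form of the bound of Helstrom (1976) for distinguishing two pure quantum states. In both problems, two unit vectors are at most a given angle apart. Here they are the values of $\sqrt Q$ on the two communities.

### 5.2 A One-dimensional Spectrum of Positions

Let $J=2$ and $u=\theta(1+x,1-x)$, where $x$ is a position such as a legislator's ideology. Fix $a\in(0,1)$. Pure nodes have $x=\pm a$. For mixed nodes, $x$ has an even, continuous, positive density $\mu$ on $[-a,a]$. In both groups, $\theta$ has the same law and is independent of $x$, and the label is determined by the sign of $x$.

**Corollary 2.** *In this model,*
$$
\rho_c=\frac{\pi^2\,\eta\,n\,\mathbb E[\theta^{-1}]}{2m^2p\,M},\qquad M=\int_{-a}^a\frac{dx}{(1-x^2)\mu(x)}.
$$

The integral $M$ is the resistance of a wire with conductivity $(1-x^2)\mu(x)$. A thinly populated stretch anywhere between the communities makes privacy cheap, because the transition can be placed there. The near-optimal channels in the proof depend only on the ratio $u_1/u_2$, in the spirit of SCORE (Jin, 2015).

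For uniform $\mu$, put $p_{\rm in}=p(1+a)$ and $p_{\rm out}=p(1-a)$. Then $pM=(p_{\rm in}-p_{\rm out})\log(p_{\rm in}/p_{\rm out})$. Taking $\theta=1$ gives the formula in Section 1.1.

## SUPPLEMENTARY MATERIAL

### S.1 Proof of Proposition 1

Let $j^*$ be the changed column, and use primes for quantities computed from $B'$. Each coordinate of $X_i-X_i'$ is a difference of two numbers in $[0,A/d]$. Thus $\|X_i-X_i'\|_\infty\le A/d$, and
$$
O_t(B)\setminus\{j^*\}\subset O_{t+1}(B'),\qquad O_t(B')\setminus\{j^*\}\subset O_{t+1}(B). \tag{7}
$$
If $\gamma(B)=t\ge2$, then $|O_{2L+t-1}(B')|\le T-t+1$, so $\gamma(B')\ge t-1$. This conclusion is trivial for $t\le1$. By symmetry, $|\gamma(B)-\gamma(B')|\le1$.

Now let both certificates be positive. Then each network has at most $T-1$ columns with weight below one. By (7), $|\omega_j-\omega_j'|\le1/L$ for $j\ne j^*$. Therefore
$$
\sum_{j\ne j^*}|\omega_j-\omega_j'|\le2T/L\le2\zeta .
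$$
This gives $\|\widetilde X_i-\widetilde X_i'\|_\infty\le(1+2\zeta)A/d\le 2A/d$.

For $s\in[0,1]$, let $x_i(s)=s\widetilde X_i+(1-s)\widetilde X_i'$. Both endpoints lie within $TA/d\le LA/d$ of both $X_i$ and $X_i'$ in the sup norm, and hence so does $x_i(s)$. If a column has positive weight in $B$, it is not in $O_{L+1}(B)$. By (4),
$$
\sum_i\Big\|\frac{a_jB_{ij}}d\,\partial_{r_j}\sqrt Q\,(x_i(s))\Big\|^2=\frac{a_j^2}{4d^2}\sum_iB_{ij}I_{r_j}(x_i(s))\le\frac{\rho_0}2. \tag{8}
$$
The same holds for a column of $B'$ with positive weight in $B'$.

The derivative in $s$ of the stacked vector $(\sqrt{Q(x_i(s))})_{i\le n}$ is a linear combination of the vectors bounded in (8). The nonzero versions of column $j^*$ have coefficients of total absolute value at most $\kappa$. The other columns contribute at most $2\zeta$. So the derivative has norm at most $(\kappa+2\zeta)\sqrt{\rho_0/2}$. Integrating over $s$ completes the proof. ∎

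### S.2 Proof of Theorem 1

Let $q,q'$ be probability vectors whose ratios $x_k=q_k/q_k'$ lie in $[e^{-\lambda},e^\lambda]$. For $\alpha>1$, Taylor's theorem gives
$$
\sum_kq_k'x_k^\alpha-1\le\frac{\alpha(\alpha-1)}2e^{|\alpha-2|\lambda}\sum_kq_k'(x_k-1)^2 .
$$
Also $q_k'(x_k-1)^2=(1+\sqrt{x_k})^2(\sqrt{q_k}-\sqrt{q_k'})^2\le4e^\lambda(\sqrt{q_k}-\sqrt{q_k'})^2$. Since $|\alpha-2|+1\le2\alpha$,
$$
D_\alpha(q\|q')\le2\alpha e^{2\alpha\lambda}\big\|\sqrt q-\sqrt{q'}\big\|^2. \tag{9}
$$
The case $\alpha=1$ follows by continuity.

Fix the column rule and a pair $B,B'$ as in Proposition 1. Suppose first that both certificates are positive. Apply (9) to each row with $\lambda=2\Lambda A/d$, so that $2\alpha\lambda\le\zeta$ for $\alpha\le\alpha_*$. The product laws in Step 3 then have divergence at most
$$
\alpha e^\zeta(\kappa+2\zeta)^2\rho_0\le\alpha\kappa^2e^{5\zeta}(1-7\zeta)\rho\le\alpha\kappa^2(1-2\zeta)\rho .
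$$
The test adds at most $\alpha\zeta\rho$. In this case, take $P_0,P_0'$ to be the output laws themselves.

Otherwise both certificates are at most one. Each test then passes with probability at most $\exp\{-\zeta\rho(T/2-1)^2\}\le\delta$. In this case, take $P_0=P_0'$ to be the point mass at $(1,\dots,1)$.

Finally, compose these components with the release of the rule, which adds at most $\alpha\zeta\rho$. The total is at most $\alpha\kappa^2\rho$, which proves both claims. ∎

### S.3 Proof of Theorem 2

For later use, we allow any coefficients with $\max_j|a_j\sqrt{\phi_j}-1|=o(1)$, even if they depend on the data.

With the exact coefficients and given $u_i$, each $X_{ir}$ is a sum of independent variables in $[0,A/d]$ with total mean $u_{ir}$. Bernstein's inequality and $d\gg N$ give $\max_i\|X_i-u_i\|_\infty=o(1)$ with high probability. Perturbing the coefficients multiplies each coordinate by $1+o(1)$, so this bound persists.

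Since $3LA/d\le h$, on this event the quantity tested in (4) at level $3L$, for $j\in V_r$, is at most
$$
(1+o(1))\sum_i\frac{B_{ij}\,G_r(u_i,2h)}{2d^2\phi_j}.
$$
The summands are independent and lie in $[0,C/d^2]$. By (5), their total mean is
$$
\frac{np}{2d^2}\int u_rG_r(u,2h)\,d\nu\le(1-8\zeta)\rho .
$$
Bernstein's inequality shows that the sum exceeds $(1-7.5\zeta)\rho$ with probability at most $e^{-c\rho d^2}=o(1/m)$.

Hence $O_{3L}(B)$ is empty with high probability. Then $\gamma(B)=T$ and $\widetilde X=X$, and the test passes with probability at least $1-\delta$. Uniform continuity of $Q$ gives $\mathbb E\,{\rm Err}\le\mathcal R(Q)+o(1)$. ∎

### S.4 Proofs of Theorem 3 and Corollary 1

Fix a sequence of private mechanisms $\hat\ell$ and a constant $\tau\in(0,1)$.

*Step 1: the induced channel.* Choose a uniformly random set $S$ of $\lceil\sqrt n\rceil$ rows. For each permutation, the mismatch fractions on $S$ and on $[n]$ differ by $O(n^{-1/4})$ in expectation. So there is a deterministic $S$ with the following property: if $\hat\ell$ is relabeled to agree best with $\ell$ on $S$, its expected mismatch fraction is at most $\mathbb E\,{\rm Err}(\hat\ell)+o(1)$.

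After this relabeling, replace each label independently by a uniform one with probability $\tau$. Call the result $Y$. Given the latent pairs, $Y$ is a post-processing of $\hat\ell$, so it is private.

Let $n'=n-|S|$ and
$$
F_k(u)=\frac1{n'}\sum_{i\notin S}\mathbb P(Y_i=k\mid u_i=u).
$$
Here row $i$ is drawn from (1) with profile $u$, and the other rows are drawn from the model. This defines a polynomial on a neighborhood of $\mathcal U$, with $F_k\ge\tau/K$. A smooth interpolation to the uniform vector outside a smaller neighborhood makes $F$ a channel. For $i\notin S$, the variable $Y_i$ is independent of $\ell(i)$ given $u_i$. Consequently
$$
\mathcal R(F)\le\mathbb E\,{\rm Err}(\hat\ell)+\tau+o(1). \tag{10}
$$

Fix $r$. Differentiating the Bernoulli likelihood gives
$$
u_r\partial_rF_k(u)=\frac1{n'}\sum_{i\notin S}\mathbb E\Big[1\{Y_i=k\}\sum_{j\in V_r}\frac{B_{ij}-\Omega_{ij}}{1-\Omega_{ij}}\ \Big|\ u_i=u\Big]. \tag{11}
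$$
The inner sum has mean zero and variance $O(d)$. By Cauchy–Schwarz, the score $\psi(u,k)=\partial_rF_k(u)/F_k(u)$ is $O(\sqrt d)$ uniformly on $\mathcal U\times[K]$. We must bound
$$
E_r=\int u_r\sum_k\psi(u,k)\,\partial_rF_k(u)\,d\nu=\int u_r\sum_k\psi(u,k)^2F_k(u)\,d\nu .
$$

*Step 2: a test for one column.* For $j\in V_r$ and $y\in[K]^n$, put
$$
t_{ij}(y)=\frac{\psi(u_i,y_i)}{d\sqrt{\phi_j}\,(1-\Omega_{ij})}.
$$
Then $|t_{ij}|\le\xi$ for a deterministic $\xi=O(d^{-1/2})$. Define
$$
W_j(y)=\sum_{i\notin S}\Big\{t_{ij}(y)(B_{ij}-\Omega_{ij})-\frac{e^\xi}2\,\Omega_{ij}\,t_{ij}(y)^2\Big\}.
$$
For large $n$, we have $|W_j|\le n$. A Bernoulli variable $b$ of mean $\Omega$ satisfies
$$
\log\mathbb Ee^{t(b-\Omega)}\le\Omega(e^t-1-t)\le e^{|t|}\Omega t^2/2 .
$$
So, for fixed $y$ and fixed latent pairs, the expectation of $e^{W_j(y)}$ over column $j$ is at most one.

Condition on $B$ and the latent pairs. Let $P$ be the law of $Y$, and let $P'$ be its law when the mechanism receives $B$ with column $j$ set to zero. The function $W_j$ still uses the original column. Take $P_0,P_0'$ from Definition 1. The variational inequality for $D_1$ and the bound $(1-\delta)P_0'\le P'$ give
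$$
\mathbb E_PW_j\le\mathbb E_{P_0}W_j+2n\delta\le\rho+\log\mathbb E_{P'}e^{W_j}-\log(1-\delta)+2n\delta .
$$
The law $P'$ does not depend on column $j$. Averaging and applying Jensen's inequality therefore shows that the term $\log\mathbb E_{P'}e^{W_j}$ has nonpositive mean. By (2), uniformly in $j$,
$$
\mathbb EW_j(Y)\le(1+o(1))\rho. \tag{12}
$$

*Step 3: summing over a block.* Multiply (12) by $\sqrt{\phi_j}$ and sum over $V_r$, using $\sum_{j\in V_r}\sqrt{\phi_j}=d/p$. By (11), the linear terms contribute exactly $n'E_r/d$. For the quadratic terms, $p\to0$ gives
$$
\sum_{j\in V_r}\sqrt{\phi_j}\,\Omega_{ij}\,t_{ij}(Y)^2=(1+o(1))\frac{u_{ir}\,\psi(u_i,Y_i)^2}d .
$$
They therefore contribute $-(1/2+o(1))n'E_r/d$. Thus
$$
\Big(\frac12-o(1)\Big)\frac{n'E_r}d\le(1+o(1))\frac{\rho d}p .
$$
This says that $E_r\le(1+o(1))\beta$ for every $r$. Hence $\mathcal E(F)\le(1+o(1))\beta$. By (3) and (10),
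$$
R(\nu,\beta)\le\mathbb E\,{\rm Err}(\hat\ell)+\tau+o(1).
$$
Since $\tau$ is arbitrary, Theorem 3 follows.

For Corollary 1, the lower bound follows from Theorem 3 and (3). By (3), there is also a channel with $\mathcal E(Q)<\beta_0$ whose risk is arbitrarily close to $R(\nu,\beta_0)$. As $h\downarrow0$, the function $G_r(\cdot,2h)$ converges uniformly to $I_r$. So (5) holds for small fixed $h$ and $\zeta$, and Theorems 1 and 2 apply. ∎

### S.5 Proof of Theorem 4

Note that $\beta/\eta\to\pi^2t\,{\rm Cap}$. For real $g_1,g_2$,
$$
\begin{aligned}
q_1\sin^2g_1+q_2\cos^2g_2&=\tfrac12-\tfrac12{\rm Re}\big(q_1e^{2\mathrm ig_1}-q_2e^{2\mathrm ig_2}\big)\\
&\ge\tfrac12-\tfrac12\sqrt{1-4q_1q_2\cos^2(g_2-g_1)} .
\end{aligned}\tag{13}
$$
For each value of $g_2-g_1$, some choice of $g_1$ gives equality.

*Lower bound.* Only $t<1$ needs proof. Let $Q$ be any channel with $\mathcal E(Q)\le\beta$. Write $Q=(\cos^2g,\sin^2g)$, where $g$ is $C^1$ with values in $(0,\pi/2)$. Then $I_r=4(\partial_rg)^2$, so
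$$
4\eta\,\mathcal D(g)\le\beta,\qquad \int\|\nabla g\|^2\,d\nu_0=O(\eta).
$$
Each $\mathcal S_k$ is a point, or a segment on which $\nu_0$ has a density bounded below. By Cauchy–Schwarz along the segment, the oscillation of $g$ on $\mathcal S_k$ is $O(\sqrt\eta)$. Let $g_k$ be a value of $g$ on $\mathcal S_k$, and put $\xi=\eta^{1/4}$.

Suppose that $|g_2-g_1|>3\xi$. Choose a $C^1$ function $\chi$ that equals $0$ within $\xi$ of $g_1$, equals $1$ within $\xi$ of $g_2$, and satisfies $|\chi'|\le(|g_2-g_1|-3\xi)^{-1}$. For large $n$, the function $\chi\circ g$ is admissible. Hence
$$
{\rm Cap}\le\frac{\mathcal D(g)}{(|g_2-g_1|-3\xi)^2}.
$$
In all cases, therefore,
$$
|g_2-g_1|\le\sqrt{\frac\beta{4\eta\,{\rm Cap}}}+3\xi=\Delta+o(1).
$$
The risk of $Q$ equals the left side of (13) up to $o(1)$. These estimates are uniform in $Q$, so Theorem 3 gives the lower bound in (6).

*Upper bound.* For $t=0$, a constant output attains the limit $\min(q_1,q_2)$. Let $t>0$ and fix $\tau\in(0,1)$. Choose an admissible $f$ with $(1-\tau)\mathcal D(f)<{\rm Cap}$. After a cutoff away from $\mathcal U$, we may assume that $f$ has compact support. Choose $g_1$ so that (13) is an equality at $g_2=g_1+\Delta$, and set
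$$
g=g_1+\Delta f,\qquad Q=(1-\tau)(\cos^2g,\sin^2g)+(\tau/2,\tau/2).
$$
Direct differentiation gives $I_r\le4(1-\tau)\Delta^2(\partial_rf)^2$. In particular, $I_r$ vanishes near the support of $\nu_0$, and
$$
\max_r\int u_rI_r\,d\nu_1<4\Delta^2{\rm Cap}\le\lim\beta/\eta .
$$
Thus (5) holds for small fixed $h,\zeta$ and all large $n$. The risk of $Q$ exceeds the right side of (6) by at most $\tau+\eta$. Apply Theorems 1 and 2, and let $\tau\downarrow0$. ∎

### S.6 Proof of Corollary 2

Since $d=mp/2$, it suffices to show that ${\rm Cap}=\mathbb E[\theta^{-1}]/(4M)$.

For an admissible $f$, put $f_\theta(x)=f(\theta(1+x),\theta(1-x))$. Cauchy–Schwarz gives
$$
f_\theta'(x)^2=\theta^2(\partial_1f-\partial_2f)^2\le\frac{2\theta}{1-x^2}\sum_{r=1}^2u_r(\partial_rf)^2 .
$$
We bound the maximum in $\mathcal D$ below by the average. Since $|\int_{-a}^af_\theta'|=1$, a second use of Cauchy–Schwarz yields
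$$
\mathcal D(f)\ge\mathbb E\Big[\frac1{4\theta}\int_{-a}^af_\theta'(x)^2(1-x^2)\mu(x)\,dx\Big]\ge\frac{\mathbb E[\theta^{-1}]}{4M}.
$$

Conversely, let $v$ be an even continuous function with integral one and compact support in $(-a,a)$. Near $\mathcal U$, define $f(u)=\int_{-a}^{x}v$, where $x=(u_1-u_2)/(u_1+u_2)$. Extend it to a $C^1$ function on $\mathbb R^2$. Either $f$ or $1-f$ is admissible, and
$$
u_1(\partial_1f)^2=\frac{v(x)^2(1-x^2)(1-x)}{4\theta},\qquad u_2(\partial_2f)^2=\frac{v(x)^2(1-x^2)(1+x)}{4\theta}.
$$
By evenness, both have mean $\frac14\mathbb E[\theta^{-1}]\int v^2(1-x^2)\mu\,dx$. Letting $v$ tend to $\{M(1-x^2)\mu(x)\}^{-1}$ in $L^2(-a,a)$ gives the matching bound. ∎

### S.7 Proof of Proposition 2

Let $\mathcal C=\{\phi e_r:\phi\in[C_0^{-1},C_0],\ r\in[J]\}$. For a set $S$ of rows and a matrix $\Gamma\in\mathbb R^{|S|\times J}$, define
$$
v_j(\Gamma)=\frac{\Sigma^{-1}\Gamma^\top B_{S,j}}{p|S|}.
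$$
Let $\hat\phi_je_{r_j}$ be a nearest point of $\mathcal C$ to $v_j(\Gamma)$, with ties broken in a fixed way. Then $(r_j,\hat\phi_j^{-1/2})$ is a column rule. We privately find a matrix whose rule is accurate for most columns, and then one whose rule is accurate for all columns.

Let $k\to\infty$ slowly. In particular, we require $k=o(np)$, $k^2\log k=o(d)$, $k\log k=o(d\sqrt\rho)$ and $\|\int uu^\top d\nu-\Sigma\|\le1/k$. Choose $k_2$ with $N\ll k_2\ll\min(np,\rho d^2/N)$. Take disjoint row sets $S_1,S_2$ of sizes $n_1=\lceil k/p\rceil$ and $n_2=\lceil k_2/p\rceil$. Let $U_1,U_2$ be their matrices of true profiles.

*Step 1: selection.* A *candidate* is an $n_1\times J$ matrix $\Gamma$ with rows in a grid of mesh $1/k$ in $\mathcal U$ such that $\|\Gamma^\top\Gamma/n_1-\Sigma\|\le k^{-1/4}$. There are $\exp\{O(n_1\log k)\}$ candidates. With high probability, rounding $U_1$ to the grid gives one.

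Put $H_\Gamma=\Sigma^{-1}\Gamma^\top U_1/n_1$. Given $U_1$, the vectors $v_j(\Gamma)$ are independent, with means $\phi_jH_\Gamma e_{w(j)}$ and variances $O(1/k)$. By Hoeffding's inequality,
$$
\frac1m\sum_j\min\big\{1,\|v_j(\Gamma)-\phi_jH_\Gamma e_{w(j)}\|\big\}\le\frac C{\sqrt k} \tag{14}
$$
fails with probability at most $e^{-2m/k}$. Since $n_1\log k=o(m/k)$, it holds for all candidates with high probability.

Define the score
$$
s(\Gamma)=\sum_j\min\big\{1,\|v_j(\Gamma)-\hat\phi_je_{r_j}\|\big\}+\sum_r\Big|\sum_{j:\,r_j=r}\hat\phi_j^{1/2}-\frac mJ\Big| .
$$
Replacing a column changes it by at most $1+2A$. Any candidate with $\|\Gamma-U_1\|_F^2=o(n_1)$ has $H_\Gamma\to I$, and hence has score $o(m)$ by (14).

Select $\hat\Gamma$ by the exponential mechanism with $\varepsilon=\sqrt{\zeta\rho/2}$, at zCDP cost $\zeta\rho/4$. For a score of sensitivity $s_0$ on $D$ candidates, this mechanism is within $2s_0(\log D+z)/\varepsilon$ of the minimum with probability at least $1-e^{-z}$ (McSherry and Talwar, 2007). So with high probability,
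$$
s(\hat\Gamma)=o(m)+O(n_1\log k/\sqrt\rho)=o(m).
$$

*Step 2: identification.* Along any sequence of outcomes in these events, let $H$ be a subsequential limit of the bounded matrices $H_{\hat\Gamma}$. For all but $o(m)$ columns, $v_j(\hat\Gamma)$ is within $o(1)$ of both $\mathcal C$ and $\phi_jHe_{w(j)}$. Every block has at least $m/(JA)$ columns. It follows that $He_r=c_re_{\iota(r)}$ for some $c_r>0$ and some map $\iota:[J]\to[J]$. The same columns have $r_j=\iota(w(j))$ and $\hat\phi_j=c_{w(j)}\phi_j+o(1)$.

The second part of the score now forces $\sum_{r:\iota(r)=r'}\sqrt{c_r}=1$ for every $r'$. Thus $\iota$ is a bijection, every $c_r$ equals one, and $H$ is a permutation matrix. Moreover,
$$
\frac1{n_1}\|\hat\Gamma H-U_1\|_F^2\to{\rm tr}(H^\top\Sigma H)-2\,{\rm tr}(H^\top\Sigma H)+{\rm tr}\,\Sigma=0 .
$$
Comparing Gram matrices gives $H^\top\Sigma H=\Sigma$. We conclude that, with high probability, some permutation matrix $H$ commuting with $\Sigma$ satisfies
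$$
e_{r_j}=He_{w(j)},\qquad \hat\phi_j=\phi_j+o(1) \tag{15}
$$
for all but $o(m)$ columns.

*Step 3: refinement.* Use this rule to compute $X_i$ for $i\in S_2$, omitting columns with more than $3C_0^2k_2$ ones in $S_2$. With high probability no column is omitted. The Euclidean sensitivity is $O(\sqrt{k_2}/d)$. Release these vectors as the rows of $\Gamma'$, adding Gaussian noise at zCDP cost $\zeta\rho/2$. With high probability, the largest noise entry is $O(\sqrt{k_2N/\rho}/d)=o(1)$.

The rule is independent of the rows in $S_2$. By (15), the conditional mean of $X_i$ without omissions is $Hu_i+o(1)$. Bernstein's inequality then shows that every row of $\Gamma'$ is $Hu_i+o(1)$. Each column has $O(k_2)$ ones in $S_2$, so uniformly in $j$,
$$
v_j(\Gamma')=\Sigma^{-1}H\,\frac{U_2^\top B_{S_2,j}}{pn_2}+o(1)=\phi_j\Sigma^{-1}H\Sigma e_{w(j)}+o(1)=\phi_jHe_{w(j)}+o(1).
$$
The middle equality uses Bernstein's inequality and $k_2\gg N$. The rule given by $\Gamma'$ therefore satisfies (15) for every column.

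By assumption, renaming the blocks by $H$ and the labels by $\sigma$ leaves $\nu$ unchanged. There are at most $J!$ choices of $H$, so the events of Section S.3 hold for all of them at once with high probability. This proves the error bound.

*Step 4: computation.* Only the search in Step 1 can take superpolynomial time. Suppose that $\rho pd^2\to\infty$. Let $z_j=B_{S_1,j}$, replaced by zero if it has more than $3C_0^2k$ ones. The matrix $\sum_jz_jz_j^\top$ has Frobenius sensitivity $O(k)$. Release it with symmetric Gaussian noise, using the remaining budget $\zeta\rho/4$.

Given $U_1$, its mean is within $O(mp)$ in spectral norm of
$$
p^2\,U_1\,{\rm diag}\Big(\sum_{j\in V_r}\phi_j^2\Big)_{r\le J}\,U_1^\top .
$$
Indeed, for each column the diagonal correction is $O(p)$. The truncation removes a nonnegative symmetric matrix whose expected row sums are $O(p)$, by a Chernoff bound. With high probability, the displayed matrix has $J$ nonzero eigenvalues, all of order $dk$.

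The matrix Bernstein inequality bounds the sampling error by $O(k\sqrt{dN})$, and the Gaussian noise has norm $O(k\sqrt{n_1/\rho})$, both with high probability. The total error relative to $dk$ is thus
$$
O\Big(\frac1k+\sqrt{\frac Nd}+\sqrt{\frac k{\rho pd^2}}\Big)=O(1/k),
$$
provided $k$ grows slowly enough. By the Davis–Kahan theorem, the leading $J$ eigenvectors $\hat\Xi$ satisfy $\|U_1-\hat\Xi\hat\Xi^\top U_1\|_F=O(\sqrt{n_1}/k)$.

Let $\Theta$ range over a $1/k$-net of the $J\times J$ matrices of Frobenius norm at most $C_0\sqrt J$. Round the rows of each $\sqrt{n_1}\,\hat\Xi\Theta$ to the grid, and keep the results that are candidates. This list has size $k^{O(J^2)}$. With high probability it contains a candidate within $O(\sqrt{n_1}/k)$ of $U_1$. Run Step 1 on this list, returning a fixed rule if the list is empty. Steps 2 and 3 are unchanged. ∎
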